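# Online Allocation and Bidding Algorithms with Horizon-Independent Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-on-spend (RoS) targets, envy-freeness and inventory balance are constraints in which gains and losses cancel. For general systems of such constraints, known online guarantees either depend on a conditioning parameter, such as a Slater margin, or allow a violation of order $\sqrt T$ over $T$ requests.

We show that neither is necessary. Consider $m$ constraints with arbitrary signs, and requests that arrive in random order and may be declined. Our first algorithm earns a $1-\varepsilon$ fraction of the offline optimum in expectation and never violates a constraint by more than $O(m^2/\varepsilon)$, however large $T$ is. Our second has violation $O(\log(mT)/\varepsilon)$ when constraint vectors have Euclidean norm at most one. The dependence on $\varepsilon$ is optimal: for fixed $m$, the minimax regret at violation $1\le V\le c\sqrt T$ is $\Theta(T/V)$. We also adapt the method to bidding in second-price auctions under several RoS and budget constraints.

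Both algorithms re-solve the offline problem in every round and discard a few of its recommendations. The recommendations are biased given the past, but unbiased given the future. We show that this is enough for discrepancy methods to balance them.

## 1 Introduction

An auto-bidder buys ad queries for an advertiser subject to constraints on the whole campaign. A budget is a packing constraint, since every purchase uses some of it. An RoS constraint behaves differently: cheap queries add to the advertiser's balance, and expensive ones draw on it. Total inflow and outflow may both be of order $T$ while the required net balance is zero. Scaling a solution down by $1-\varepsilon$, which is the standard way to absorb sampling error in a packing problem, then creates no room.

Feng, Padmanabhan and Wang [FPW23] showed that one RoS constraint can nevertheless be handled without assuming any slack. Their exponential dual update has regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$. Their argument also applies with a general step size $\alpha$, where it gives regret $O(\alpha T+1/\alpha)$ and violation $O(\alpha^{-1}\log T)$. So for one constraint, a small loss per round buys a violation far below the $\sqrt T$ fluctuations of the input, uniformly over all distributions.

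We ask whether this is special to one dimension. Advertisers can have several targets, and a platform serves many advertisers at once. The same algorithm does not answer the question. With two opposing constraints, its coordinatewise extension has either linear regret or violation $\tilde\Omega(\sqrt T)$ (Appendix B).

### 1.1 Results and Techniques

We work in the general online allocation model. Each request is a menu of actions, each action has a reward and a vector of contributions to the constraints, and declining is always allowed.

**Theorem 1.1** (Informal version; see Theorems 3.1 and 4.1). *Suppose $T$ arbitrary requests arrive in random order. For every $\varepsilon\in(0,1]$, an online algorithm earns a $1-\varepsilon$ fraction of the fractional offline optimum in expectation. At all times and in every outcome, its violation is at most*

- *$O(m^2/\varepsilon)$, if contributions have $\ell_\infty$ norm at most one;*
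- *$O(\log(mT)/\varepsilon)$, if contributions have $\ell_2$ norm at most one.*

The hidden constants are absolute, and i.i.d. requests from an unknown distribution are a special case. We add three results.

- **Optimality** (Section 7). Violation $V$ forces regret $\Omega(T/V)$, already for one RoS constraint. Under the $\ell_\infty$ normalization it forces regret $\Omega(\sqrt m\,T/V)$, which the second bound matches up to its logarithm.
- **Strict feasibility** (Section 5). If some solution has slack $B$, we meet all constraints exactly with high probability, at competitive ratio $1-O(\sqrt{\log(mT)/B})$.
- **Bidding** (Section 6). In second-price auctions, where the bid comes before the price, we obtain violation $O((1/\varepsilon+m)\log(mT))$.

Our starting point is the re-solving rule of Kesselheim, Radke, Tönnis and Vöcking [KRTV18]. It solves the offline problem on the first $t$ requests and proposes the action assigned to the newest one. Following all proposals can leave an imbalance of order $\sqrt T$, so we pass them through a filter that rejects a small fraction.

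The difficulty is that the proposals have a nonzero drift given the past, and without slack there may be no action that undoes this drift. We therefore condition on the *future* arrivals. The current proposal is then a uniform draw from a list of vectors whose sum we control. We give two filters that can be analyzed under this conditioning. The first arranges the list into a short closed path using the Steinitz lemma, and keeps its state exactly uniform on a cube. The second is a version of the self-balancing walk [ALS21]. Each filter is also used a second time, in the analysis, to show that the prefix problems have nearly their fair share of the optimal value.

Sections 3–5 assume that the menu is visible before acting. Section 6 does not, but it needs the price to be revealed after every auction, including lost ones. This is more feedback than [FPW23] use. We do not know whether their feedback suffices for several constraints, or whether violation $\mathrm{polylog}(m)/\varepsilon$ is possible with no dependence on $T$.

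### 1.2 Related Work

For packing problems in random order, budgets of size $\Omega(\varepsilon^{-2}\log m)$ allow a $1-\varepsilon$ ratio [Kle05, AWY14, KRTV18, GM16, AD15]. These analyses bound the variance of consumption by the budget, which fails when signs are mixed. Agrawal and Devanur [AD15] also treat general convex constraints, with violation $\tilde O(\sqrt T)$ and regret that scales with a dual-norm parameter. The dual methods of [BLM20, CCMRG22, CSCM26] likewise give guarantees at scale $\sqrt T$ or above. In queueing, a loss of $\varepsilon$ with backlog $O(1/\varepsilon)$ is classical [Nee10, KQ24], but the constants depend on a Slater margin or on the connectivity of the instance.

Yu, Lee and Lee [YLL26] remove Slater's condition from constrained online convex optimization, with violation $O(\sqrt T\log T)$. In that model the learner acts before seeing the outcome, and the $\sqrt T$ scale is unavoidable: an action with a hidden fair $\pm1$ effect makes the balance a random walk.

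For a single constraint, Vaze and Sinha [VS25] show that strict RoS feasibility can force linear regret. Ao, Chen, Simchi-Levi and Zhu [ACSZ24] prove an $\Omega(\sqrt T)$ bound using a scarce, expensive type of request, and our first lower bound is a rescaled instance of that kind. Constant-factor algorithms for many RoS-constrained buyers appear in [BFGMWW24].

Discarding samples to reduce discrepancy was studied in [DFGR19]. Walks that preserve a fixed law appear in [LSS22], and in [SV26], where a walk with symmetric steps is kept inside a convex body by discarding some of them. The moment recursion in Lemma 4.1 follows the analysis of the self-balancing walk in [ALS21, DM24]. To our knowledge, the Steinitz filter, the balancing of vectors that are centered only given the future, and the resulting allocation guarantees are new.

## 2 Preliminaries

Let $Q=[-1,1]^m$. A request is a compact *menu* $K\subseteq[0,1]\times Q$ that contains the null action $(0,0)$. An adversary fixes menus $K_1,\dots,K_T$, which arrive in uniformly random order. In round $t$ the algorithm sees the arriving menu and picks an action $(f_t,g_t)$ from it. It earns $f_t$, and its balance becomes $G_t=\sum_{s\le t}g_s$.

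The algorithm knows $T$ and a closed convex set $C\subseteq\mathbb R^m$ with $0\in C$. The benchmark is
$$
\mathsf{Opt}=\max\Big\{\sum_i f_i:\ (f_i,g_i)\in\operatorname{conv}K_i,\ \ \sum_i g_i\in C\Big\}.\tag{2.1}
$$
We fix an optimal solution $(f_i^*,g_i^*)$ and write $\bar g=\frac1T\sum_i g_i^*$, so that $T\bar g\in C$. Three examples are the following.

- For an RoS bidder with budget $\rho T$, a bid $b$ gives $f=vx(b)$ and $g=(vx(b)-p(b),\,-p(b))$. Here $C=\{y: y_1\ge0,\ y_2\ge-\rho T\}$.
- A platform that assigns each query to one of $n$ such advertisers has $m=2n$ and $\|g\|_2\le\sqrt2$.
- In fair division, coordinate $(i,j)$ is agent $i$'s value for her own bundle minus her value for $j$'s bundle. With $C=\mathbb R^m_{\ge0}$, the benchmark is the best envy-free welfare, where goods may be left unallocated.

**Analysis setup.** We define
$$
\mathsf{Reward}=\sum_t f_t,\qquad \mathsf{Regret}=\mathbb E[\mathsf{Opt}-\mathsf{Reward}],\qquad \mathsf{Viol}=\max_{t\le T}\ \operatorname{dist}_\infty\!\big(G_t,\tfrac tT C\big).
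$$
Guarantees for i.i.d. requests follow by conditioning on the multiset of menus. For $a,b\ge0$ we use that $aC+bC=(a+b)C$, and that $aC\subseteq bC$ when $a\le b$.

Let $\sigma(t)$ be the label of the menu arriving in round $t$, and let $S_t=\{\sigma(1),\dots,\sigma(t)\}$. In round $t$ our algorithms compute a *plan* for the menus in $S_t$. They shuffle these menus and pass them to a deterministic (measurable) solver, so the plan carries no information about the arrival order. Equivalently, we draw in advance an independent uniform ranking of all labels for each round.

Let $\mathcal G_t$ be generated by all the rankings, by $\sigma(t+1),\dots,\sigma(T)$, and by any seeds used to sample proposals after round $t$. Then $\mathcal G_0\supseteq\dots\supseteq\mathcal G_T$, and
$$
\text{given }\mathcal G_t,\text{ the round-}t\text{ plan is fixed and }\sigma(t)\text{ is uniform on }S_t.\tag{2.2}
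$$
We also need a standard comparison between sampling with and without replacement.

**Lemma 2.1** ([Hoe63]). *Let $n\in\mathbb Z_{\ge0}^T$ count $t\le T$ independent uniform draws from $[T]$. For every convex $\phi$ on $\mathbb R^T_{\ge0}$, we have $\mathbb E\phi(\mathbf 1_{S_t})\le\mathbb E\phi(n)$.*

*Proof.* Extend the support of $n$ to a $t$-set $S$ by adding uniformly random labels. By symmetry, $S$ is uniform and $\mathbb E[n\mid S]=\mathbf 1_S$. Apply Jensen's inequality. ∎

## 3 Allocation Under a Few Approximate Constraints

This section gives the algorithm whose violation does not depend on $T$. Set $\delta=\varepsilon/3$ and $\delta_t=\delta\sqrt{T/t}$, and call round $t$ *active* if $\delta_t\le1$. For any $\delta$, this schedule satisfies
$$
\sum_{t\le T}\delta_t\le2\delta T,\qquad \sum_{t\le T}\frac1{t\delta_t}\le\frac2\delta.\tag{3.1}
$$

**Choosing the proposal.** In an active round we solve
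$$
\mathsf{Val}_t=\max\Big\{\sum_{i\in S_t}f_i:\ (f_i,g_i)\in\operatorname{conv}K_i,\ \ \sum_{i\in S_t}g_i\in\frac tTC+\frac{4m^2}{\delta_t}Q\Big\}.\tag{3.2}
$$
By the Shapley–Folkman lemma [Sta69] in $\mathbb R^{m+1}$, some optimal solution has $(f_i,g_i)\in K_i$ for all but $m+1$ labels. We give each remaining label its highest-reward action. This does not lower the reward, and it moves the total vector by at most $2(m+1)\le4m^2/\delta_t$ per coordinate. We obtain actions $(r_i,h_i)\in K_i$ with
$$
\sum_{i\in S_t}r_i\ge\mathsf{Val}_t,\qquad \mu_t:=\frac1t\sum_{i\in S_t}h_i\in\frac1TC+\frac{8m^2}{t\delta_t}Q.\tag{3.3}
$$

**Filtering the proposal.** The vectors $z_i=h_i-\mu_t$ lie in $2Q$ and sum to zero. The Steinitz lemma [GS80] states that, in any norm on $\mathbb R^m$, vectors of norm at most one with zero sum can be ordered so that all partial sums have norm at most $m$. Order the $z_i$ in this way, and let $y_i$ be the sum of those that precede $z_i$. Then
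$$
y_i\in2mQ,\qquad\text{and the multisets }\{y_i\}\text{ and }\{y_i+z_i\}\text{ coincide}.\tag{3.4}
$$
The actions and the points $y_i$ together form the plan.

> **Algorithm 3.1** (Re-solving with the Steinitz filter)
>
> **Initialize:** Set $R=2m^2/\delta$ and draw $W_0$ uniformly from $RQ$.
>
> In an inactive round, play the null action and keep $W$ unchanged. In an active round $t$:
> 1. Compute the plan, and let $i=\sigma(t)$.
> 2. Set $\chi_t=1$ if $W_{t-1}-y_i\in(R-2m)Q$, and $\chi_t=0$ otherwise.
> 3. Play $(r_i,h_i)$ if $\chi_t=1$, and the null action otherwise.
> 4. Set $W_t=W_{t-1}+\chi_tz_i$.

For explicit finite menus and polyhedral $C$, every step takes polynomial time, since the proof in [GS80] is constructive.

### 3.1 Analysis of Algorithm 3.1

**Theorem 3.1.** *For every instance and every $\varepsilon\in(0,1]$, Algorithm 3.1 satisfies*
$$
\mathbb E[\mathsf{Reward}]\ge(1-\varepsilon)\,\mathsf{Opt},
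$$
*and $\mathsf{Viol}\le60m^2/\varepsilon$ in every outcome.*

In particular, for every $V>0$, violation $V$ is attainable with regret at most $60m^2T/V$. The next two subsections prove the two claims.

### 3.2 Bound on Constraint Violation of Algorithm 3.1

If $\chi_t=1$, then $W_t\in y_i+z_i+(R-2m)Q$, and this set lies in $RQ$ by (3.4). Hence $W_t\in RQ$ at all times. Summing the updates over the active rounds gives
$$
G_t=W_t-W_0+\sum_{s\le t}\chi_s\mu_s .
$$
By (3.3) and (3.1), the last sum lies in $\frac tTC+\frac{16m^2}\delta Q$. Therefore $\mathsf{Viol}\le2R+16m^2/\delta=60m^2/\varepsilon$.

### 3.3 Bound on Regret of Algorithm 3.1

The filter preserves the uniform law on the cube, whatever the plan is.

**Lemma 3.1.** *Let $(y_i,z_i)$ be a finite family satisfying (3.4), let $0<\delta\le1$, and let $R=2m^2/\delta$. Let $W$ be uniform on $RQ$, let $J$ be an independent uniform index, and let $\chi=\mathbf 1\{W-y_J\in(R-2m)Q\}$. Then $W+\chi z_J$ is uniform on $RQ$, and $\Pr[\chi=1\mid J]\ge1-\delta$.*

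*Proof.* Put $Q'=(R-2m)Q$. Every translate $y_i+Q'$ lies in $RQ$, so
$$
\Pr[\chi=1\mid J]=(1-2m/R)^m\ge1-\delta.
$$
Given $J=i$, the density of $W+\chi z_J$ is
$$
\big(\mathbf 1_{RQ}-\mathbf 1_{y_i+Q'}+\mathbf 1_{y_i+z_i+Q'}\big)/\operatorname{vol}(RQ).
$$
By (3.4), the last two terms cancel when we average over $i$. ∎

**Lemma 3.2.** *For every $t$, the state $W_t$ is uniform on $RQ$ and independent of $\mathcal G_t$.*

*Proof.* The claim holds for $t=0$, and inactive rounds preserve it. Suppose it holds for $t-1$ and round $t$ is active. The field $\mathcal G_{t-1}$ contains $\mathcal G_t$ and determines $\sigma(t)$. So, given $\mathcal G_t$, the state $W_{t-1}$ is uniform and independent of $\sigma(t)$. By (2.2), Lemma 3.1 applies conditionally on $\mathcal G_t$, and the conditional law of $W_t$ is uniform. ∎

The same filter shows that the prefix problems have high value.

**Lemma 3.3.** *In an active round, $\mathbb E[\mathsf{Val}_t]\ge(1-\delta_t)\frac tT\mathsf{Opt}$.*

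*Proof.* For $n\in\mathbb R_{\ge0}^T$, define
$$
\Phi(n)=\max\Big\{\sum_iw_if_i^*:\ 0\le w\le n,\ \ \sum_iw_ig_i^*\in\frac tTC+\frac{4m^2}{\delta_t}Q\Big\}.
$$
This function is concave. Since every menu contains the null action, $\mathsf{Val}_t\ge\Phi(\mathbf 1_{S_t})$. By Lemma 2.1, it suffices to bound $\mathbb E\Phi(n)$ from below when $n$ counts $t$ independent uniform draws.

Apply the Steinitz lemma to the $T$ vectors $z_i=g_i^*-\bar g$. Run the filter of Lemma 3.1, with parameter $\delta_t$ and a uniform initial state, on the $t$ draws. Let $w_i$ be the number of accepted draws of label $i$. Then $0\le w\le n$ and
$$
\sum_iw_ig_i^*=\Big(\sum_iw_i\Big)\bar g+W_t-W_0\in\frac tTC+\frac{4m^2}{\delta_t}Q.
$$
Given its label, each draw is accepted with probability at least $1-\delta_t$. Hence $\mathbb E\sum_iw_if_i^*\ge(1-\delta_t)\frac tT\mathsf{Opt}$. ∎

*Proof of Theorem 3.1.* Only the reward remains. In an active round, the plan and $\sigma(t)$ are $\mathcal G_{t-1}$-measurable. Lemmas 3.1 and 3.2 therefore give $\Pr[\chi_t=1\mid\mathcal G_{t-1}]\ge1-\delta$. By (2.2), (3.3) and Lemma 3.3,
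$$
\mathbb E f_t\ge(1-\delta)\frac{\mathbb E[\mathsf{Val}_t]}t\ge(1-\delta)(1-\delta_t)\frac{\mathsf{Opt}}T .
$$
The final bound also holds in inactive rounds, where it is nonpositive. Summing with (3.1) gives $(1-\delta)(1-2\delta)\mathsf{Opt}\ge(1-\varepsilon)\mathsf{Opt}$. ∎

## 4 Allocation Under Many Approximate Constraints

A factor $m^2$ is too large for a platform with many advertisers. We now replace it by a logarithm. In Sections 4–6, all contributions satisfy $\|g\|_2\le1$, and
$$
L=\log\big(4(m+2)T^5\big).
$$
Set $\delta=\varepsilon/6$ and $\delta_t=\delta\sqrt{T/t}$. A round is now active if $\delta_t\le1/2$.

**Choosing the proposal.** The plan is an optimal solution of
$$
\mathsf{Val}_t=\max\Big\{\sum_{i\in S_t}f_i:\ (f_i,g_i)\in\operatorname{conv}K_i,\ \ \sum_{i\in S_t}g_i\in(1-\delta_t)\frac tTC+\frac{9L}{\delta_t}Q\Big\}.\tag{4.1}
$$
If the round is inactive or (4.1) is infeasible, the plan and its value are zero. Let $\mu_t=\frac1t\sum_{i\in S_t}g_i$. The proposal $(r_t,h_t)$ is a random action from the current menu whose mean is the planned point for that menu. By (2.2),
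$$
\mathbb E[h_t\mid\mathcal G_t]=\mu_t,\qquad\mathbb E[r_t\mid\mathcal G_t]=\mathsf{Val}_t/t.\tag{4.2}
$$

**Filtering the proposal.** We accept with probability close to $1-\delta$, favoring proposals that point against the current imbalance.

> **Algorithm 4.1** (Re-solving with the linear filter)
>
> **Initialize:** Set $\eta=\delta^2/(8L)$ and $W_0=0$.
>
> In round $t$:
> 1. Compute the plan and sample the proposal $(r_t,h_t)$.
> 2. If $\eta\|W_{t-1}\|_\infty>\delta$ or $\eta|\langle W_{t-1},h_t\rangle|>\delta$, halt and play the null action from now on.
> 3. Draw $\chi_t\in\{0,1\}$ with mean $1-\delta-\eta\langle W_{t-1},h_t\rangle$. Play the proposal if $\chi_t=1$, and the null action otherwise.
> 4. Set $W_t=W_{t-1}+\chi_th_t-(1-\delta)\mu_t$.

### 4.1 Analysis of Algorithm 4.1

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$ and $V=162L/\varepsilon$.*

*(a) Algorithm 4.1 satisfies $\mathbb E[\mathsf{Reward}]\ge(1-\varepsilon)\mathsf{Opt}-T^{-2}$, and $\mathsf{Viol}\le V$ in every outcome.*

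*(b) Drop the assumption $0\in C$, and suppose only that (2.1) is feasible. The reward bound still holds. With probability at least $1-T^{-2}$, we have $G_T\in\kappa C+VQ$ for some $\kappa\in[1-\varepsilon,1]$.*

The proof rests on the following balancing lemma for a decreasing filtration.

**Lemma 4.1.** *Let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_T$ and $0<\eta\le1$. Let $h_t\in\mathbb R^m$ and $q_t\in[0,1]$ be $\mathcal G_{t-1}$-measurable, with $\|h_t\|_2\le1$, and put $\nu_t=\mathbb E[q_th_t\mid\mathcal G_t]$. Let $W_0=0$ and*
$$
W_t=W_{t-1}+\chi_th_t-\nu_t.
$$
*Suppose that, given $\mathcal G_0$ and $\chi_1,\dots,\chi_{t-1}$, the variable $\chi_t$ lies in an interval of length one and has mean $q_t-\eta\langle W_{t-1},h_t\rangle$. Then every $\mathcal G_t$-measurable $\theta$ with $\|\theta\|_2\le1/2$ satisfies*
$$
\mathbb E\big[e^{\langle\theta,W_t\rangle}\,\big|\,\mathcal G_t\big]\le e^{2\|\theta\|_2^2/\eta}.
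$$

*Proof.* We use induction on $t$, and the case $t=0$ is immediate. Put $z=\langle\theta,h_t\rangle$ and $\theta'=\theta-\eta zh_t$. The vector $\theta'$ is $\mathcal G_{t-1}$-measurable, and $\|\theta'\|_2^2\le\|\theta\|_2^2-\eta z^2$. Hoeffding's lemma gives
$$
\mathbb E\big[e^{\langle\theta,W_t\rangle}\,\big|\,\mathcal G_0,\chi_{<t}\big]\le\exp\Big(\langle\theta',W_{t-1}\rangle+q_tz+\frac{z^2}8-\langle\theta,\nu_t\rangle\Big).
$$
Condition on $\mathcal G_{t-1}$ and apply the induction hypothesis to $\theta'$. This yields
$$
\mathbb E\big[e^{\langle\theta,W_t\rangle}\,\big|\,\mathcal G_{t-1}\big]\le e^{2\|\theta\|_2^2/\eta}\;e^{-\langle\theta,\nu_t\rangle}\;e^{q_tz-z^2}.
$$
We have $|q_tz|\le|z|\le1/2$, and $e^{y-y^2}\le1+y$ for $|y|\le1/2$. So the last factor is at most $1+q_tz$. Its mean given $\mathcal G_t$ is therefore at most $1+\langle\theta,\nu_t\rangle\le e^{\langle\theta,\nu_t\rangle}$, which completes the induction. ∎

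**Corollary 4.1.** *In Lemma 4.1, let $\eta=\delta^2/(8L)$ with $0<\delta\le1/2$. Every $\mathcal G_t$-measurable vector $\omega$ satisfies*
$$
\Pr\big[\eta|\langle\omega,W_t\rangle|>\delta\|\omega\|_2\big]\le2e^{-L}.
$$

*Proof.* Apply Markov's inequality with $\theta=\pm\frac\delta4\,\omega/\|\omega\|_2$, taking $\theta=0$ where $\omega=0$. Each tail is at most $\exp\big(\frac{\delta^2}{8\eta}-\frac{\delta^2}{4\eta}\big)=e^{-L}$. ∎

The next proposal $h_{t+1}$ is $\mathcal G_t$-measurable. It is thus a valid choice of $\omega$, even though it is computed from the same requests that produced $W_t$.

### 4.2 Bound on Constraint Violation of Algorithm 4.1

Suppose the algorithm has not halted by round $t$ and all active programs so far were feasible. Then $\|W_t\|_\infty\le8L/\delta+2$ and $G_t=W_t+(1-\delta)\sum_{s\le t}\mu_s$. By (4.1) and (3.1),
$$
G_t\in\kappa_tC+\frac{27L}\delta Q=\kappa_tC+VQ,\qquad\text{where }\ \kappa_t=\frac{1-\delta}T\sum_{\text{active }s\le t}(1-\delta_s).\tag{4.3}
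$$
Clearly $\kappa_t\le t/T$. Every round, active or not, contributes at least $1-2\delta_s$ to the sum, so $\kappa_T\ge(1-\delta)(1-4\delta)\ge1-\varepsilon$.

When $0\in C$, all the programs are feasible and $\kappa_tC\subseteq\frac tTC$. The balance does not change after a halt. Hence $\mathsf{Viol}\le V$ in every outcome.

### 4.3 Bound on Regret of Algorithm 4.1

**Lemma 4.2.** *Algorithm 4.1 halts with probability at most $T^{-4}/2$.*

*Proof.* Consider the process that skips Step 2 and sets $\chi_t$ equal to its prescribed mean whenever that mean is outside $[0,1]$. It agrees with the algorithm until the halt. By (4.2), it satisfies Lemma 4.1 with $q_t=1-\delta$. Apply Corollary 4.1 to $W_{t-1}$, with $\omega$ equal to $h_t$ and to each coordinate vector. A union bound gives $2(m+1)Te^{-L}\le T^{-4}/2$. ∎

**Lemma 4.3.** *Fix an active round $t$. With probability at least $1-T^{-3}/2$, there are weights $w_i\in[1-2\delta_t,1]$ such that*
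$$
\Big\|\sum_{i\in S_t}w_ig_i^*-(1-\delta_t)\,t\bar g\Big\|_\infty\le\frac{9L}{\delta_t}.
$$

*Proof.* The function
$$
\phi(n)=\min\Big\{\Big\|\sum_iw_ig_i^*-(1-\delta_t)t\bar g\Big\|_\infty:\ (1-2\delta_t)n\le w\le n\Big\}
$$
is convex. Let $n$ count independent uniform labels $I_1,\dots,I_t$. Then $\phi(n)\le2T$ always.

Apply Lemma 4.1 to these draws, with the $s$-th field generated by $I_{s+1},\dots,I_t$. Take $h_s=g^*_{I_s}$, $q_s=1-\delta_t$ and $\eta=\delta_t^2/(8L)$, and let each $\chi_s$ equal its prescribed mean. By Corollary 4.1, except with probability $2(m+1)Te^{-L}$, all $\chi_s$ lie in $[1-2\delta_t,1]$ and $\|W_t\|_\infty\le8L/\delta_t$. In that event, the weights $w_i=\sum_{s:I_s=i}\chi_s$ show that $\phi(n)\le8L/\delta_t$.

Lemma 2.1, applied to the convex function $(\phi-8L/\delta_t)_+$, now gives
$$
\mathbb E\big(\phi(\mathbf 1_{S_t})-8L/\delta_t\big)_+\le4(m+1)T^2e^{-L}\le T^{-3}.
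$$
Since $L/\delta_t\ge2$, Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* In the event of Lemma 4.3, the points $w_i(f_i^*,g_i^*)$ are feasible for (4.1). So (4.2) gives $\mathbb Er_t\ge(1-2\delta_t)\mathsf{Opt}/T-T^{-3}/2$. Unless the algorithm has halted, it accepts with probability at least $1-2\delta$. With Lemma 4.2, we obtain
$$
\mathbb Ef_t\ge(1-2\delta)(1-2\delta_t)\frac{\mathsf{Opt}}T-T^{-3}.
$$
This holds trivially in inactive rounds. Summing with (3.1) gives $(1-6\delta)\mathsf{Opt}-T^{-2}$, and Section 4.2 completes part (a).

The reward argument did not use $0\in C$. With probability at least $1-T^{-2}$, there is no halt and every active program is feasible. Then (4.3) holds at $t=T$, which proves part (b). ∎

## 5 Allocation Under Strict Constraints

As in [FPW23], slack lets us exchange a bounded violation for a small loss of reward. Here the algorithm does not need to know which actions provide the slack.

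**Assumption 5.1.** *For a known $B>0$, some fractional solution satisfies $\sum_ig_i+BQ\subseteq C$.*

**Theorem 5.1.** *Under Assumption 5.1, there is an online algorithm with*
$$
\mathbb E[\mathsf{Reward}]\ge\big(1-36\sqrt{L/B}\big)\mathsf{Opt}-T^{-2}
$$
*that ends with $G_T\in C$ with probability at least $1-T^{-2}$. If $BQ\subseteq C$, then $G_T\in C$ in every outcome.*

*Proof.* Let $\varepsilon=18\sqrt{L/B}$. If $\varepsilon>1/2$, always playing the null action suffices. Otherwise, note that $V=162L/\varepsilon$ satisfies $2V=\varepsilon B$. Run Algorithm 4.1 on the set
$$
C^-=\{y:\ y+2VQ\subseteq C\}.
$$
Mix the optimal solution and the slack solution with weights $1-\varepsilon$ and $\varepsilon$. The mixture is feasible for $C^-$ and has value at least $(1-\varepsilon)\mathsf{Opt}$, so Theorem 4.1(b) gives the reward bound. Since $\kappa\ge1/2$, it also gives, with probability at least $1-T^{-2}$,
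$$
G_T\in\kappa C^-+VQ\subseteq\kappa(C^-+2VQ)\subseteq\kappa C\subseteq C.
$$
If $BQ\subseteq C$, then $0\in C^-$, and Theorem 4.1(a) gives $G_T\in C^-+VQ\subseteq C$ always. ∎

With slack $\beta$ per round, that is, $B=\beta T$, the regret is $O(\sqrt{T\log(mT)/\beta})$.

## 6 Bidding Under Several RoS and Budget Constraints

We now consider a bidder in second-price auctions. In round $t$ it sees a value $v_t\in[0,1]$ and vectors $a_t\in\mathbb R^m$ and $c_t\in\mathbb R^m_{\ge0}$, scaled so that $\|a_t\|_2+\|c_t\|_2\le1$. It bids or abstains, and then learns the highest competing bid $d_t$. It wins if its bid is at least $d_t$, in which case it earns $v_t$ and adds $a_t-d_tc_t$ to its balance.

The constraints are $C=\{y: y\ge-\rho T\}$ for some $\rho\in\mathbb R^m_{\ge0}$. This covers budgets and RoS targets on arbitrary overlapping groups of queries, each with its own notion of value. To avoid conventions about ties, we assume that prices lie in a known finite set $\mathcal D\subset[0,1]$. Its size does not enter the bounds.

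**Choosing the bid.** A decision rule can be implemented by a bid only if it is monotone in the price. The linear filter may favor high prices, so we build an opposite tilt into the plan.

Let $\delta=\varepsilon/10$, and define $\delta_t$, $\eta$ and active rounds as in Section 4. Put $u(d)=1-2\delta d$. The plan solves
$$
\max\Big\{\sum_{s\le t}v_sx_s:\ 0\le x_s\le u(d_s),\ \ \sum_{s\le t}x_s(a_s-d_sc_s)\ge-\rho t-\frac{9L}{\delta_t}\mathbf 1\Big\},\tag{6.1}
$$
with ties broken lexicographically in the shuffled order. Let $x_t(d)$ be the amount planned for the current query if its price were $d$, and put
$$
\pi_t(d)=(1-\delta)u(d)-\eta\langle W_{t-1},\,a_t-dc_t\rangle.
$$

> **Algorithm 6.1** (Bidding with the linear filter)
>
> **Initialize:** Set $W_0=0$.
>
> In an inactive round, abstain and keep $W$ unchanged. In an active round $t$:
> 1. If $\eta|\langle W_{t-1},\omega\rangle|>\delta\|\omega\|_2$ for $\omega=a_t$, $\omega=c_t$ or a coordinate vector $\omega$, halt and abstain from now on.
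> 2. Draw $U_t$ uniformly from $[0,1]$. Bid the largest $d\in\mathcal D$ with $x_t(d)>0$ and $U_t\le\pi_t(d)$. Abstain if there is none.
> 3. Observe $d_t$, let $x$ solve (6.1), and put $\nu_t=\frac{1-\delta}t\sum_{s:\,x_s>0}u(d_s)(a_s-d_sc_s)$.
> 4. Set $W_t=W_{t-1}+\mathbf 1\{\text{won}\}(a_t-d_tc_t)-\nu_t$.

### 6.1 Analysis of Algorithm 6.1

**Lemma 6.1.** *In an active round before the halt, the bidder wins if and only if $x_t(d_t)>0$ and $U_t\le\pi_t(d_t)$. Moreover, $\pi_t(d)\in[1-4\delta,1]$ for all $d\in\mathcal D$.*

*Proof.* Step 1 gives $\eta|\langle W_{t-1},a_t-dc_t\rangle|\le\delta$, which implies the range of $\pi_t$. For the first claim, it suffices to show that both conditions persist when $d$ decreases.

The slope of $\pi_t$ is $-2\delta(1-\delta)+\eta\langle W_{t-1},c_t\rangle$, which is nonpositive by Step 1. Next, let $x^0$ be the best solution of (6.1) with $x_t=0$, under the same tie-breaking order. It does not depend on $d$. We have $x_t(d)>0$ exactly when some feasible solution beats $x^0$. Such a solution stays feasible at lower prices, because $c_t\ge0$ and $u$ is decreasing. ∎

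**Theorem 6.1.** *For queries in random order and $\varepsilon\in(0,1]$, Algorithm 6.1 satisfies $\mathbb E[\mathsf{Reward}]\ge(1-\varepsilon)\mathsf{Opt}-T^{-2}$. In every outcome,*
$$
\mathsf{Viol}\le270L/\varepsilon+m(1+\log T).
$$

*Proof.* By Lemma 6.1 and (2.2), until the halt $W$ is the walk of Lemma 4.1 with
$$
h_t=\mathbf 1\{x_t(d_t)>0\}(a_t-d_tc_t),\qquad q_t=(1-\delta)u(d_t),
$$
where $h_t=0$ in inactive rounds. The vectors $a_t$ and $c_t$ are $\mathcal G_{t-1}$-measurable. As in Lemma 4.2, the probability of halting is at most $2(m+2)Te^{-L}=T^{-4}/2$.

The plan is a vertex of the feasible region of (6.1), so at most $m$ of its coordinates lie strictly between their bounds. Hence $\nu_t\ge-\rho-\frac1t(9L/\delta_t+m)\mathbf 1$. Until the halt, $G_t=W_t+\sum_{s\le t}\nu_s$ and $\|W_t\|_\infty\le8L/\delta+2$. The violation bound now follows from (3.1).

Let $x^*$ be the offline optimum. In the event of Lemma 4.3, the vector with entries $(1-2\delta)w_ix_i^*$ is feasible for (6.1). Given $\mathcal G_t$, the mean of $v_t\mathbf 1\{x_t(d_t)>0\}$ is at least the value of (6.1) divided by $t$. Before the halt, a query with $x_t(d_t)>0$ is won with probability at least $1-4\delta$. Therefore
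$$
\mathbb Ef_t\ge(1-4\delta)(1-2\delta)(1-2\delta_t)\frac{\mathsf{Opt}}T-T^{-3}.
$$
Summing with (3.1) gives $(1-10\delta)\mathsf{Opt}-T^{-2}$. ∎

## 7 Lower Bounds

Both bounds below hold for i.i.d. requests from a distribution known to the algorithm. They are proved in Appendix A.

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For $1\le V\le c\sqrt T$, there is a distribution over truthful auctions with one RoS constraint on which every algorithm with $\mathbb E(-G_T)_+\le V$ has $\mathsf{Regret}\ge cT/V$.*

*(b) For $m$ a power of two and $\sqrt m\le V\le c\sqrt T$, there is a distribution with $\|g\|_\infty\le1$ on which every algorithm that always has $\mathsf{Viol}\le V$ has $\mathsf{Regret}\ge c\sqrt m\,T/V$.*

Part (a) and Theorem 3.1 show that the minimax regret is $\Theta(T/V)$ for every fixed $m$. This remains true if violation is measured only at the end and only in expectation. Dividing all contributions by $\sqrt m$ in Theorem 4.1 gives regret $O(\sqrt m\,T\log(mT)/V)$, which matches part (b) up to the logarithm.

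## Appendix A: Proofs of the Lower Bounds

*Proof of Theorem 7.1(a).* Fix an integer $1\le N\le T/2$, and put $\beta=N/T$ and $\gamma=N^{-1/2}$. Let $Z_t$ be independent Bernoulli variables with mean $\beta$. Take $C=\mathbb R_{\ge0}$, and let the menu in round $t$ be
$$
(0,0),\qquad\Big(\frac14,\ \frac{Z_t}4\Big),\qquad\Big(\frac12,\ \frac{Z_t-\beta}4\Big),\qquad\Big(\frac12+\frac\gamma8,\ \frac{Z_t-\beta-\gamma\beta}4\Big).
$$
This is a truthful auction with value $1$, allocation $f$ and payment $f-g$, because the marginal prices $1-Z_t$, $1+\beta$ and $1+2\beta$ are increasing.

Let $\zeta=(\sum_tZ_t-N)/\sqrt N$, and let $\bar x$ be the fraction of rounds in which the algorithm takes the last action. If $x$ indicates that action, then every action satisfies
$$
f\le\frac12+\frac{\gamma x}8,\qquad f+\frac g\beta\le\frac14+\frac{Z_t}{4\beta}-\frac{\gamma x}8.
$$
Summing both inequalities over the rounds gives
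$$
\mathsf{Reward}-\frac{(-G_T)_+}\beta\le\frac T2+\frac{\gamma T}8\min\{\bar x,\ 2\zeta-\bar x\}.
$$

Let $\hat\zeta$ be the projection of $\zeta$ onto $[0,1]$. An offline solution attains the right side with $\hat\zeta$ in place of $\bar x$. It mixes the second and third actions if $\zeta\le0$, and the third and fourth otherwise. Hence
$$
\mathsf{Regret}+\frac{VT}N\ge\frac{T}{8\sqrt N}\,\mathbb E|\bar x-\hat\zeta|.
$$

Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the centered contribution of the first $\lfloor T/2\rfloor$ rounds. By Chebyshev's inequality, $|\zeta'|\le2$ with probability at least $3/4$. The variable $\zeta''$ is independent of these rounds, has variance in $[1/4,1]$, and has summands bounded by $N^{-1/2}$. By the Berry–Esseen theorem, there are absolute constants $c_0,N_0>0$ such that, for $N\ge N_0$, each of the events $\zeta''\ge3$ and $\zeta''\le-2$ has probability at least $c_0$.

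The choices in the first $\lfloor T/2\rfloor$ rounds already force $\bar x\ge1/6$ or force $\bar x\le5/6$. When $|\zeta'|\le2$, each of $\hat\zeta=0$ and $\hat\zeta=1$ still has conditional probability at least $c_0$. So $\mathbb E|\bar x-\hat\zeta|\ge c_0/8$, and with $c_1=c_0/64$,
$$
\mathsf{Regret}\ge\frac{c_1T}{\sqrt N}-\frac{VT}N .
$$
Take $N=\lceil\max\{N_0,(2V/c_1)^2\}\rceil$, which is at most $T/2$ when $c$ is small. The regret is then at least $c_1T/(2\sqrt N)=\Omega(T/V)$. ∎

*Proof of Theorem 7.1(b).* Let $H_1,\dots,H_m$ be the rows of a Hadamard matrix, and let $C=\{0\}$. The menu in round $t$ is $\{(0,0),(1,\xi_tH_{J_t})\}$, with independent uniform $J_t\in[m]$ and $\xi_t\in\{\pm1\}$. Balancing the signs separately for each row shows that $\mathbb E\,\mathsf{Opt}\ge T-\sqrt{mT}$.

Write the current balance as $\sum_jz_jH_j$, and put $w=V/\sqrt m\ge1$. Orthogonality and the violation bound give $\sum_jz_j^2\le V^2=mw^2$. So at least three quarters of the indices have $|z_j|\le2w$.

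Consider the potential $\Psi=\sum_j\sqrt{z_j^2+w^2}$. Each summand is $1$-Lipschitz and has second derivative at least $1/(32w)$ on $[-3w,3w]$. If the next request were always accepted, $\Psi$ would rise in expectation by at least $\frac34\cdot\frac1{64w}\ge\frac1{100w}$. A rejection changes the increment by at most one. The total rise over all rounds is at most $\sum_j|z_j|\le\sqrt mV$.

The expected number of rejections is therefore at least $T/(100w)-\sqrt mV$, and
$$
\mathsf{Regret}\ge\sqrt m\Big(\frac T{100V}-V-\sqrt T\Big)=\Omega\big(\sqrt m\,T/V\big)
$$
for $V\le\sqrt T/400$. ∎

## Appendix B: The Exponential Dual Update with Two Constraints

Let $C=\mathbb R^2_{\ge0}$ and $0<\alpha\le1/2$. The coordinatewise extension of the algorithm of [FPW23] picks the action maximizing $f+\langle\lambda,g\rangle$, where $\lambda_j=\exp(-\alpha G_{t-1,j})$.

**Proposition B.1.** *On some i.i.d. input, this algorithm has regret at least $T/6-\sqrt T-O(\alpha^{-2}\log(1/\alpha))$. On another, it has violation at least $\min\{T/2,\ \alpha^{-1}\log2\}$.*

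*Proof.* For the second claim, always offer the null action and $(1,(-\frac12,0))$. The algorithm takes the latter as long as $\lambda_1<2$.

For the first claim, let $\xi$ be a uniform sign and let $\gamma=\alpha/8$. Offer the null action, a *fair* action $\big(\frac12,\frac12(\xi,-\xi)\big)$, and a *costly* action $\big(1,\frac12(\xi-\gamma,-\xi-\gamma)\big)$. Fair actions alone give $\mathbb E\,\mathsf{Opt}\ge(T-\sqrt T)/2$.

Let $z$ be the sum of the accepted signs, let $k$ be the number of costly actions so far, and put $\Lambda=e^{\alpha^2k/16}$. The fair action has score $\frac12-\xi\Lambda\sinh(\alpha z/2)$. The score of the costly action exceeds this by $\frac12-\gamma\Lambda\cosh(\alpha z/2)$. So costly actions are taken only while $\Lambda\le4/\alpha$, and there are $O(\alpha^{-2}\log(1/\alpha))$ of them.

A step that increases $|z|$ is accepted only if $\Lambda\sinh(\alpha|z|/2)\le1$. This keeps $\cosh(\alpha z/2)<2$. Hence, while $\Lambda\le2/\alpha$, every accepted action is costly.

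Once $\Lambda>2/\alpha$, a round with $z\ne0$ is accepted exactly when it decreases $|z|$, which has probability $1/2$. In this stage, rejections and decreasing steps thus have the same expected number. The number of rounds with $z=0$ exceeds the number of decreasing steps by at most one. So at most $(2T+1)/3$ rounds of this stage are accepted in expectation, and the expected total reward is at most $T/3+O(\alpha^{-2}\log(1/\alpha))$. ∎
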